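# Distributed Approximate Newton's Method That Audits a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

**Abstract—Cao and Lai proved that a server holding $n_0$ randomly selected clean data points can run a distributed Newton's method against any number of Byzantine workers, with error of order $\sqrt{d/n_0}$ in dimension $d$. Later methods remove the dimension but keep the rate $n_0^{-1/2}$. We show that this exponent can be doubled when the clean points are a secret sample of the workers' own data. Suppose that $m$ workers hold $n$ points each and that a fixed positive fraction of them is honest. We give a polynomial-time method with linear-quadratic convergence and error $O\big(\sqrt m\log(n_0)/n_0+1/\sqrt n+\sqrt{d/(mn)}\big)$ for a uniformly selected clean set. If the server concentrates its selection on a few random workers, the first term becomes $\log(n_0)/n_0$. We prove lower bounds against algorithms with unlimited communication. For a fixed honest fraction of at most one third, they match the first rate up to constants when $n_0\ge m^{1+c}$, and show that no selection rule improves the second.**

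## I. Introduction

In distributed learning, a server fits a model to data stored on $m$ workers. Second-order methods such as GIANT [2] need few iterations for this task, but they average the workers' replies, so one Byzantine worker can control the result.

When the attackers are a minority, robust aggregation is an effective defense. Statistical rates for first-order methods are given in [3]–[5], and robust Newton-type methods in [1], [6], [7].

When the attackers are a majority, the server needs information of its own. The methods of [8], [9] give it a small clean set of $n_0$ points. The comparison-based approximate Newton's method (CNM) of Cao and Lai [1, Theorem 2] does the same, and converges at a linear-quadratic rate to a ball whose radius is of order $\sqrt{d/n_0}$. Semi-verified learning [10] uses the untrusted data to reduce the problem to a few candidates or a few dimensions, and the clean data to finish. Its application to distributed learning in [11] has a clean-set term of order $n_0^{-1/2}$ with no dimension factor. To our knowledge, this is the best previous dependence on $n_0$.

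All of these methods treat the clean points as samples from the population. If the points were selected from the workers' data, however, they also tell the server some of the values that each worker ought to report. We use this fact in an audit-based approximate Newton's method (ANM). For a fixed fraction of honest workers, the clean-set terms compare as follows.

| Clean set | Clean-set term | Upper bound | Lower bound |
|---|---|---|---|
| Known to the attackers | $\sqrt{d/n_0}$ | [1] | Proposition 2 |
| Secret, separate from the workers' data | $1/\sqrt{n_0}$ | [10], [11] | Proposition 2 |
| Secret, uniform sample of the workers' data | $\sqrt m\,\log(n_0)/n_0$ | Theorem 1 | Theorem 2, for $n_0\ge m^{1+c}$ |
| Secret, best selection from the workers' data | $\log(n_0)/n_0$ | Theorem 1 | Theorem 2 |

Thus, for $d\le m$, about $\sqrt n\log n$ clean points give error $O(1/\sqrt n)$ even when 99% of the workers are attackers. A separate validation set needs order $n$ points for this.

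To move the average of a bounded function by $\epsilon$, a worker must misreport a fraction of order $\epsilon$ of its values. Hence $k$ secret checks detect lies of size $1/k$. Under uniform selection, merely discarding the detected liars leaves this error, because all surviving attackers may lie by $1/k$ in the same direction. We instead check each worker up to its first false value, weight it by roughly the square of the number of checks, and use the false value as a correction. With $g$ honest workers, the error falls to about $1/(k\sqrt g)$.

Several ingredients are known. Verifying an approximate sum with $O(1/\epsilon)$ queries, and doing so by bisection, come from proofs of proximity [12], [13]. Verifiers with only sample access are studied in [14]. Those protocols may reject a false claim, whereas our server must output an estimate. Random recomputation has been used against a Byzantine minority when all data are public [15]. Correcting unverified values with verified ones is the classical difference estimator, also used in [16], and our martingale is of the betting type [17]. The spectral filter is a variant of that in [18]. Our contributions are the first-discrepancy estimator, the resulting convergence rates, and the lower bounds for audited learning.

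Section II gives the model, Section III the algorithm, and Section IV the upper and lower bounds. Section V concludes, and the appendices contain the proofs.

## II. Model

The goal is to estimate the minimizer $\theta^*\in\mathbb R^d$ of $F(\theta)=\mathbb E f(X,\theta)$. Worker $j\in[m]$ stores $X_{j1},\dots,X_{jn}$, and these $N=mn$ points are i.i.d. The server knows a fixed point $\theta_0$ with $\|\theta_0-\theta^*\|\le r_0$.

We say that a random variable $\zeta$ has *scale* $s$ if $\mathbb E e^{|\zeta|/s}\le2$. The following assumptions are made for $\|\theta-\theta^*\|\le r_0$ and all unit vectors $u,v$. Their constants are known, and $h,\sigma_1,\sigma_2,\sigma_3>0$.

**Assumption 1.** *The loss is twice differentiable in $\theta$, and its first two derivatives are unbiased for those of $F$. Moreover, $\nabla F(\theta^*)=0$, $\nabla^2F\succeq hI$, and $\nabla^2F$ is $L$-Lipschitz.*

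**Assumption 2.** *$\langle v,\nabla f(X,\theta)-\nabla F(\theta)\rangle$ has scale $\sigma_1+\sigma_2\|\theta-\theta^*\|$.*

**Assumption 3.** *$v^\top(\nabla^2f(X,\theta)-\nabla^2F(\theta))u$ has scale $\sigma_3$.*

Assumption 2 follows from Assumptions 2 and 3 of [1], with each $\sigma_i$ a constant multiple of the larger of the two sub-exponential parameters there. Assumption 3 replaces Assumption 4 of [1]. It holds with $\sigma_3=3M'$ when the sample Hessians are bounded by $M'$, and it does not require convex sample losses.

At the start of iteration $t$, the adversary picks a set $\mathcal B_t$ of at most $q<m$ workers, whose messages in that iteration are arbitrary. Write
$$g=m-q,\qquad\beta=g/m .$$
The server knows the bound $q$. The adversary knows the distribution, all $N$ data points, the algorithm and all past messages, and has unlimited computing power.

Before the first iteration, the server randomly selects at most $n_0\le n$ positions $(j,i)$ and stores the true values $X_{ji}$ with their positions. The selection is independent of the data. The adversary learns about it, and about the server's other random choices, only through the server's messages.

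Secrecy is not assumed in [1], and the analysis there does not use the overlap between the clean set and the workers' data. Proposition 2 shows that both are necessary for our rates.

Messages are exact real numbers. The symbols $C$ and $c$ denote positive absolute constants that may change between occurrences.

## III. Algorithms

Fix the number of iterations $T$ and a failure probability $\delta\in(0,1)$. Put
$$a_t=\frac13\Big(\frac1T+\frac1{(T-t+1)^2}\Big),\quad \ell_t=\log\frac{8}{a_t\beta\delta},\quad b_t=\Big\lfloor\frac{a_tn_0}2\Big\rfloor,\quad K_t=\Big\lceil\frac{2\ell_t}\beta\Big\rceil .$$
Since $\sum_ta_t<1$, the clean set can supply two independent batches of at most $b_t$ points for each iteration. We omit the subscript $t$ when the iteration is fixed.

We consider two selection rules, each with a *gain* $G$. The quantity $Gn_0$ will act as the effective size of the clean set.

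* **Uniform selection.** All positions are independent and uniform on $[m]\times[n]$. Here $G=1+\beta n_0/m$.
* **Clustered selection**, defined when $\beta^2n_0>1$. Each batch has $P=\lceil1200\,\ell/\beta\rceil$ seats. Each seat receives an independent uniform worker and $k=\lfloor b/P\rfloor$ independent uniform positions of that worker. Here $G=1+\beta^2n_0$.

### A. Auditing with the Clean Set

A *query* is a real function $y$ of one data point, together with a scale $s$. Let $A=8s\log(2n_0)$. The *table* of worker $j$ consists of the values $y(X_{ji})$ clipped to $[-A,A]$, and $\bar y_j$ denotes their average.

The worker makes a claim $c_j\in[-A,A]$ about $\bar y_j$. A *check* at a clean position produces a reported table entry. Its *discrepancy* is the reported entry minus the true one. Checks can be implemented in either of two modes.

* **Direct mode.** The worker sends a table in $[-A,A]^n$, and $c_j$ is its average. An invalid table is replaced by zeros. A check reads one entry.
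* **Bisection mode.** The worker sends $c_j$, which is replaced by zero if invalid. Each check starts with the interval $[n]$ and this claim. The worker sends claims in $[-A,A]$ for the two halves of the interval, whose size-weighted average must equal the current claim. If it fails to do so, the server assigns the current claim to both halves. The server then names the half containing the clean position, and the process repeats until one entry remains.

An *audit* uses one new batch to produce an estimate $\hat y$ for each of several queries. Each check is applied to all queries together, and it *passes* if all its discrepancies are zero. There are three rules.

**Rule 1 (uniform selection, with $G\le2$ or $b<32m$).** Return the average of the clipped query over the batch.

**Rule 2 (uniform selection, otherwise).** Let $k=\lfloor b/(4m)\rfloor$. The *panel* consists of the workers that own at least $k$ draws of the batch. Check each panel member at its first $k$ clean positions, one after another, and stop at its first failed check. Let $\tau_j\in[k]$ be the number of checks made, and let $e_j$ be the discrepancy of the query at the last one. Return
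$$\hat y=\frac1W\sum_{j\in\text{panel}}\big(W_jc_j-\tau_je_j\big),\qquad W_j=\frac{\tau_j(\tau_j+1)}2,\quad W=\sum_{j\in\text{panel}}W_j. \tag{1}$$

**Rule 3 (clustered selection).** Run all checks of all seats in parallel. Return a median of the claims of the seats that pass all $k$ checks, or zero if there are none.

### B. The Audit-Based Approximate Newton's Method

Define
$$\alpha_t=\sqrt{\frac1{\beta n}\Big(\log\frac e\beta+\frac{d+\ell_t}g\Big)},\qquad \eta_t=\frac{\ell_t^2\log(2n_0)}{a_t\sqrt{Gn_0}},\qquad \nu_t=\sqrt{\frac{d+\ell_t+\log m}n}.$$
With a sufficiently large absolute constant $C_*$, set
$$\rho_t=C_*\Big(1+\frac{\sigma_2+\sigma_3}h\Big)(\alpha_t+\eta_t+\nu_t),$$
$$r_t=\min\Big\{r_{t-1},\ \frac Lh r_{t-1}^2+\rho_tr_{t-1}+C_*\frac{\sigma_1}h(\alpha_t+\eta_t)\Big\}. \tag{2}$$
These numbers are deterministic. The algorithm uses two subroutines.

**Filter$(x_1,\dots,x_m;\omega)$.** Let $p=\lceil4/\beta\rceil$ and start with weights $w_j=1$. Let $\bar x$ be the current weighted mean. Let $(\lambda_i,u_i)$ be the eigenpairs, in decreasing order, of
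$$\Sigma=\sum_jw_j(x_j-\bar x)(x_j-\bar x)^\top .$$
While $p\le d$ and $\lambda_p>4m\omega^2$, compute $Q_j=\sum_{i\le p}\langle u_i,x_j-\bar x\rangle^2/\lambda_i$ and multiply each positive weight by $1-Q_j/\max_{l:w_l>0}Q_l$. At termination, let $\Pi$ project onto the leading $\min(p,d)$ eigenvectors. Return the $m$ vectors $\bar x+\Pi(x_j-\bar x)$.

**Select$(z_1,\dots,z_m;R,s)$.** Form a list by drawing $K$ of the vectors independently and uniformly. For all distinct $z,z'$ in the list, audit at scale $s$ the query
$$y_{z,z'}(X)=\Big\langle\frac{z-z'}{\|z-z'\|},\,R(X,z)\Big\rangle .$$
Return a list element $z$ that minimizes $\max_{z'\ne z}\hat y_{z,z'}$. If all list elements coincide, return that vector.

> **Algorithm 1: ANM**
>
> For $t=1,\dots,T$, write $\theta=\theta_{t-1}$, $r=r_{t-1}$ and $\sigma=\sigma_1+\sigma_2r$. If $r_t=r$, set $\theta_t=\theta$. Otherwise proceed as follows.
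>
> **Server:**
> 1. Broadcast $\theta$ and collect the local gradients.
> 2. Apply Filter with $\omega=C_1\sqrt\beta\,\sigma\alpha_t$, where $C_1$ is the constant of Lemma 1.
> 3. Apply Select to the result, with $R(X,z)=z-\nabla f(X,\theta)$ and $s=\sigma$. Call the output $\hat\gamma$.
> 4. Broadcast $\hat\gamma$ and collect the local Newton directions. Replace any direction of norm greater than $6r$ by zero.
> 5. Apply Select to the directions, with $R(X,z)=\nabla^2f(X,\theta)z-\hat\gamma$ and $s=6r\sigma_3$. Call the output $\hat z$.
> 6. Let $\theta_t$ be a point of $(r_t/\sqrt d)\mathbb Z^d$ nearest to $\theta-\hat z$.
>
> **Honest worker $j$:**
> 1. Send $\frac1n\sum_i\nabla f(X_{ji},\theta)$.
> 2. Send $H_j^{-1}\hat\gamma$, where $H_j=\frac1n\sum_i\nabla^2f(X_{ji},\theta)$, or zero if $H_j$ is singular.
> 3. Answer all audits truthfully.

Missing vectors are replaced by zero. All steps take polynomial time.

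As in CNM, each worker sends two vectors per iteration. The server broadcasts $O(K_t)$ vectors. In direct mode, an audit adds one exchange with at most $K_t^2n$ scalars per audited worker. In bisection mode, all audits together cost $O(n_0\log(2n)\max_tK_t^2)$ scalars over the whole run. An audit then takes $O(\log(2n))$ exchanges under Rule 3 and $O(k\log(2n))$ under Rule 2.

## IV. Convergence Analysis

### A. Convergence of the ANM Algorithm

We first establish properties of the true data that hold for all queries at once. We then show that the audit recovers these properties from untrusted replies, and finally apply it to the gradient and to the Newton direction.

Fix an iteration with $\alpha+\eta+\nu\le c_0$, where $c_0$ is a small absolute constant. Fix $\theta$ with $\|\theta-\theta^*\|\le r$. Write $H=\nabla^2F(\theta)$ and $Z_j=\frac1n\sum_i\nabla f(X_{ji},\theta)-\nabla F(\theta)$.

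A query is *admissible* if, up to an additive constant, it has one of two forms, with $\|v\|\le1$:

* $\langle v,\nabla f(X,\theta)\rangle$, with $s=\sigma$;
* $v^\top\nabla^2f(X,\theta)z$, with $\|z\|\le6r$ and $s=6r\sigma_3$.

A number is *$x$-accurate* for $y$ if it lies in the interval
$$\big[\min\{\mathbb Ey,A/2\}-x,\ \max\{\mathbb Ey,0\}+x\big], \tag{3}$$
where $\mathbb Ey$ is the population mean of the unclipped query.

**Lemma 1.** *With probability at least $1-e^{-2d-\ell}$ over the data, the following hold.*

*(a) For every set $S$ of $g$ workers, $\sum_{j\in S}Z_jZ_j^\top\preceq g\,(C_1\sqrt\beta\,\sigma\alpha)^2I$.*

*(b) For every $j$, $\|H_j-H\|\le C\sigma_3\nu$.*

*(c) For every admissible query and every probability vector $\pi$ with entries at most $1/\lceil g/16\rceil$, the number $\sum_j\pi_j\bar y_j$ is $Cs(\alpha+1/n_0)$-accurate.*

*Proof.* See Appendix A. □

Part (c) includes the true data of the attackers. The audit therefore does not have to identify the honest workers.

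**Lemma 2.** *Suppose that $\sum_{j\in S}(x_j-x^\circ)(x_j-x^\circ)^\top\preceq g\omega^2I$ for a set $S$ of size $g$. Then Filter stops after at most $m$ passes, and at least $g/2$ of its outputs lie within $8\omega/\sqrt\beta$ of $x^\circ$.*

*Proof.* See Appendix B. □

The next result is the source of the improved rate.

**Proposition 1.** *Condition on data satisfying Lemma 1(c) and on the history before an audit of at most $K^2$ admissible queries. In either mode, against any attack, all estimates are $Cs(\alpha+\eta)$-accurate with probability at least $1-2e^{-\ell}$.*

*Proof.* See Appendix C. □

**Lemma 3.** *Suppose that $\mathbb ER(X,z)=\Gamma(z-z^\circ)$ with $\Gamma\succeq\mu I$ and $\mu>0$. Suppose that the list in Select contains $z^*$ with $\|\Gamma(z^*-z^\circ)\|\le\epsilon$, and that all estimates are $x$-accurate, where $\epsilon+2x<A/2$. Then the output lies within $(3\epsilon+2x)/\mu$ of $z^\circ$.*

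*Proof.* See Appendix D. □

**Theorem 1.** *Let Assumptions 1–3 hold, with $Lr_0\le h/4$ and $\rho_t\le1/4$ for $t\le T$. For any $q<m$, either selection rule and any attack, with probability at least $1-\delta$, ANM satisfies $\|\theta_t-\theta^*\|\le r_t$ for all $t\le T$, where $r_t$ follows the linear-quadratic recursion (2). In particular, with $\ell_*=\log(8/(\beta\delta))$,*
$$\|\theta_T-\theta^*\|\le2^{-T}r_0+\frac{C\sigma_1}h\left[\frac{\ell_*^2\log(2n_0)}{\sqrt{Gn_0}}+\sqrt{\frac{\log(e/\beta)}{\beta n}}+\frac1\beta\sqrt{\frac{d+\ell_*}N}\right]. \tag{4}$$

*Proof.* See Appendix E. □

The factor $1/\sqrt{Gn_0}$ is at most $\sqrt{m/\beta}/n_0$ under uniform selection, and at most $1/(\beta n_0)$ under clustered selection. Like the recursion of [1], the result is local unless $L=0$. The condition $\rho_t\le1/4$ requires the workers to hold order $d$ points each, but its requirement on $n_0$ has no explicit dependence on $d$.

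CNM does not need a valid bound $q<m$, and this protection can be retained. Let $\tilde\theta$ be an estimate with guaranteed radius $\tilde r$, such as the output of CNM run afterwards on a reserved half of the clean budget. Project $\theta_T$ onto the ball of radius $\tilde r$ about $\tilde\theta$. Whenever that ball contains $\theta^*$, the resulting error is at most $\min\{\|\theta_T-\theta^*\|,2\tilde r\}$.

### B. Optimality of the Rates

We now allow arbitrary algorithms, with unlimited communication and computation. An error $\epsilon$ is *unavoidable* if, for every algorithm, some instance satisfying Assumptions 1–3 and some attack give error at least $\epsilon$ with probability at least $1/4$.

In this subsection, $d\le n$ and $r_0\ge\sigma_1/h$. All hard instances have the loss $\frac h2\|\theta-X\|^2$, and the set of attackers does not change over time.

**Theorem 2.** *The error*
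$$\frac{c\sigma_1}h\left[\frac{\log(eG)}{\sqrt{Gn_0}}+\frac1{\sqrt n}+\sqrt{\frac d{\beta N}}\right] \tag{5}$$
*is unavoidable in each of the following cases.*

*(a) $q\ge m/2$, the clean positions are selected in advance by any rule independent of the data, and $G=1+\beta^2n_0$.*

*(b) $q\ge2m/3$, the selection is uniform, and $G=1+\beta n_0/m$.*

*Proof.* See Appendix F. □

In these ranges of $q$, the clean-set terms of (4) and (5) agree in $m$, $\beta$ and $n_0$ up to logarithmic factors. Now fix $\beta\le1/3$ and $\delta=1/5$, and suppose that Theorem 1 applies with some $T\ge\log_2(r_0h\sqrt n/\sigma_1)$. The minimax error over all selection rules is then
$$\Theta\Big(\frac{\sigma_1}h\Big[\frac{\log n_0}{n_0}+\frac1{\sqrt n}+\sqrt{\frac dN}\Big]\Big).$$
Under uniform selection with $n_0\ge m^{1+c}$, for any fixed $c>0$, the same statement holds with first term $\sqrt m\log(n_0)/n_0$.

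The last result follows from standard simulation arguments. It explains the two features of the clean set that we have used.

**Proposition 2.** *Let $q\ge m/2$. If the clean points are independent of the workers' data, error $c(\sigma_1/h)/\sqrt{n_0}$ is unavoidable. If the adversary knows the clean set, error $c(\sigma_1/h)\min\{1,\sqrt{d/n_0}\}$ is unavoidable.*

*Proof.* See Appendix G. □

## V. Conclusion

A secret clean sample of the workers' data can be used to audit their replies. This lowers the clean-set error of a distributed Newton's method from order $n_0^{-1/2}$ to order $\log(n_0)/n_0$, which is optimal against a Byzantine majority of fixed proportion.

The method needs more exchanges than CNM, as well as known bounds on the problem constants. The last two terms of (4) do not match (5) as $\beta\to0$, and their exact dependence on $\beta$ is left open.

## Appendix A: Proof of Lemma 1

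Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. The convex hull of $2\mathcal N$ contains the unit ball.

We use Bernstein's inequality [19] in the following form. An average of $M$ i.i.d. variables of scale $s$ differs from its mean by more than $Cs(\sqrt{u/M}+u/M)$ with probability at most $2e^{-u}$. Constants are chosen so that each part fails with probability at most $e^{-2d-\ell}/3$.

(a) For $v\in\mathcal N$, let $U_j=\sqrt n\,|\langle v,Z_j\rangle|/\sigma$. Then $\Pr(U_j>x)\le2e^{-cx^2}$ for $x\le\sqrt n$. Since $\nu\le c_0$, all these variables are at most $\sqrt n$, except with the sufficiently small probability $2m5^de^{-cn}$.

The same tail bound gives $\mathbb E\exp(c'\min\{U_j^2,n\})\le2$ for an absolute $c'>0$. Apply Markov's inequality to the product over $j\in S$, and take a union bound over at most $5^d(e/\beta)^g$ pairs $(v,S)$. This yields
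$$\sum_{j\in S}U_j^2\le C\big(g\log(e/\beta)+d+\ell\big)=Cgn\beta\alpha^2 .$$
Passing from the net to the sphere costs a factor of at most 4.

(b) We have $\|H_j-H\|\le4\max_{u,v\in\mathcal N}v^\top(H_j-H)u$. Apply Bernstein's inequality and a union bound over at most $25^dm$ triples.

(c) Fix one of the two forms of query, and put $\psi(t)=\max\{t,-A/2\}$ and $\zeta=y-\mathbb Ey$. The clipped value of $y$ lies between
$$\min\{\mathbb Ey,A/2\}-\psi(-\zeta)\quad\text{and}\quad\max\{\mathbb Ey,0\}+\psi(\zeta).$$
The family of functions $\zeta$ is symmetric. Also, $\pi$ is a mixture of uniform distributions on sets of $J=\lceil g/16\rceil$ workers. It therefore suffices to bound from above the average of $\psi(\zeta)$ over the $Jn$ points of each such set.

This average is convex in $v$ and, for the second form, separately convex in $z$. Its supremum is thus at most its maximum over $v\in2\mathcal N$ and $z\in12r\mathcal N$. For each of these at most $25^d$ choices, $\zeta$ is centered and has scale $4s$. Since $|\psi(\zeta)|\le|\zeta|$, the variable $\psi(\zeta)$ also has scale $4s$, and
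$$\mathbb E\psi(\zeta)=\mathbb E(-\zeta-A/2)_+\le8s\,e^{-A/(8s)}=4s/n_0 .$$
Apply Bernstein's inequality with $u=J\log(em/J)+C(d+\ell)$, which covers the union over sets and net points. As $u/(Jn)\le C\alpha^2$ and $\alpha\le1$, every average is at most $Cs(\alpha+1/n_0)$. □

## Appendix B: Proof of Lemma 2

Each pass sets a positive weight to zero, so there are at most $m$ passes. Let $w_S$ be the total weight of $S$, and let $\bar x_S$ be its weighted mean. As long as $w_S>0$,
$$w_S(\bar x_S-\bar x)(\bar x_S-\bar x)^\top\preceq\Sigma,\qquad\sum_{j\in S}w_j(x_j-\bar x_S)(x_j-\bar x_S)^\top\preceq g\omega^2I. \tag{6}$$

In any pass, $\sum_jw_jQ_j=p$. Split $\sum_{j\in S}w_jQ_j$ into the contributions of the two matrices in (6). In the coordinates $\langle u_i,\cdot\rangle/\sqrt{\lambda_i}$, $i\le p$, the first matrix has rank at most one and is dominated by the identity, so its trace is at most 1. Hence
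$$\sum_{j\in S}w_jQ_j\le1+\frac{pg\omega^2}{\lambda_p}\le\frac{p\beta}2 .$$
At most a fraction $\beta/2$ of the removed weight therefore comes from $S$. The total removed weight is at most $m$, so $w_S\ge g/2$ throughout.

At termination, (6) gives $\|(I-\Pi)(\bar x_S-\bar x)\|^2\le8\omega^2/\beta$. The hypothesis gives $\|\bar x_S-x^\circ\|^2\le2\omega^2$ and $\sum_{j\in S}\|\Pi(x_j-x^\circ)\|^2\le pg\omega^2$. Thus at least $g/2$ indices satisfy $\|\Pi(x_j-x^\circ)\|^2\le10\omega^2/\beta$. For these indices, the output differs from $x^\circ$ by
$$\Pi(x_j-x^\circ)+(I-\Pi)(\bar x-x^\circ),$$
whose norm is at most $8\omega/\sqrt\beta$. □

## Appendix C: Proof of Proposition 1

Fix the adversary's random coins and a set of $g$ workers that are honest in this iteration. The new batch is independent of this set, of the data and of the queries.

Since $G\le2n_0$, we have $1/n_0\le C\eta$, and the condition $\eta\le c_0$ implies $b\ge an_0/4$. If $G>2$, then $Gn_0\le2\beta^2n_0^2$ under both selection rules. For small $c_0$, it follows in that case that $\beta b\ge2500\,\ell$.

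We show that each query fails with probability at most $3e^{-6\ell}$, apart from one common event of probability at most $e^{-\ell}$. This suffices because $K\le e^{2\ell}$ and $e^\ell\ge8$.

**Rule 1.** By Hoeffding's inequality, $\hat y$ is within $CA\sqrt{\ell/b}$ of $\frac1m\sum_j\bar y_j$, except with probability $e^{-6\ell}$. If $G\le2$, then $b^{-1/2}\le C/(a\sqrt{Gn_0})$. If $G>2$ and $b<32m$, the same bound follows from $b^{-1/2}\le\sqrt{32m}/b$. Lemma 1(c) completes this case.

**Running discrepancies.** For the other two rules, condition on the workers that own the draws of the batch. The positions within those workers remain independent and uniform. The claims $c_j$ are fixed before any information about these positions is used. Let $\Delta_j=c_j-\bar y_j$.

During a check, define the *running discrepancy* as the current claim minus the true average over the current interval. In direct mode, the interval shrinks from $[n]$ to one entry in a single step. The running discrepancy starts at $\Delta_j$, ends at the discrepancy of the check, and is bounded by $2A$ in absolute value.

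Expose the choices of subintervals one at a time, ordering simultaneous choices arbitrarily. At each step, the claims for the subintervals are already fixed, and the clean position is conditionally uniform on the current interval. Both the claims and the true averages are consistent with those of the current interval. Hence each running discrepancy is a martingale, and only one check moves at each step.

**Rule 2.** Suppose that fewer than $g/2$ of the fixed honest workers are on the panel. Then some $\lceil g/2\rceil$ of them together own less than a quarter of their expected number of draws. That expected number is at least $\beta b/2\ge16g$. By Chernoff's inequality, this event has probability at most
$$2^ge^{-\beta b/8}\le e^{-\beta b/10}\le e^{-\ell}.$$
Exclude this event. Honest panel members have $\tau_j=k$, so
$$W\ge gk^2/4,\qquad W_j/W\le1/\lceil g/2\rceil. \tag{7}$$

Fix a query, and let $e_{ji}$ be its discrepancy in check $i$ of worker $j$. For $\lambda=\pm1/(4Ak\sqrt g)$, define
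$$M_\lambda=\prod_{j\in\text{panel}}\ \prod_{i\le\tau_j}\frac{1+\lambda i\,e_{ji}}{1+\lambda i\,\Delta_j}.$$
Replace each $e_{ji}$ by its running discrepancy, and give the factor 1 to checks that have not started. All factors are positive, and at each step only one changes, by a martingale increment. Thus $\mathbb EM_\lambda=1$.

Let $S=\sum_j(\tau_je_j-W_j\Delta_j)$. We have $e_{ji}=0$ for $i<\tau_j$, and $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. Therefore
$$\log M_\lambda\ge\lambda S-\lambda^2\sum_j\tau_j^2e_j^2\ge\lambda S-8\lambda^2A^2W .$$
By Markov's inequality, $\log M_\lambda\le6\ell$ for both signs, except with probability $2e^{-6\ell}$. With (1) and (7), this gives
$$\Big|\hat y-\sum_j\frac{W_j}W\bar y_j\Big|=\frac{|S|}W\le\frac{6\ell}{|\lambda|W}+8|\lambda|A^2\le\frac{(96\ell+2)A}{k\sqrt g}.$$
Since $k\sqrt g\ge c\,an_0\sqrt{\beta/m}\ge c'a\sqrt{Gn_0}$, the right side is at most $Cs\eta$. By (7), Lemma 1(c) applies to the weights $W_j/W$, however the adversary has influenced them.

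**Rule 3.** Fix a query. Call worker $j$ *atypical* if $\bar y_j$ lies outside the interval supplied by Lemma 1(c). Fewer than $\lceil g/16\rceil$ workers lie above this interval, since otherwise their average would contradict the lemma. The same holds below it. Thus fewer than $g/8$ workers are atypical.

The seats are independent uniform workers. By Chernoff's inequality, except with probability $2e^{-6\ell}$, at least $0.9\beta P$ seats are honest and at most $\beta P/4$ are atypical.

For one seat, held by worker $j$, multiply $1-|\text{running discrepancy}|/(2A)$ over its $k$ checks. By concavity, the product is a nonnegative supermartingale. It ends at 1 if all checks pass, so the seat passes with probability at most $(1-|\Delta_j|/(2A))^k$. Except with probability $e^{-6\ell}$, every passing seat therefore has
$$|\Delta_j|\le\frac{2A(6\ell+\log P)}k\le\frac{CA\ell^2}{a\beta n_0}\le Cs\eta .$$
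Honest seats always pass. Hence more than half of the passing claims lie in the interval of Lemma 1(c), widened by $Cs\eta$, and so does their median. □

## Appendix D: Proof of Lemma 3

We have $\|z^*-z^\circ\|\le\epsilon/\mu$, so suppose that the output $\hat z$ differs from $z^*$. Every query $y_{z^*,z'}$ has mean at most $\epsilon$, and hence has estimate at most $\epsilon+x$. By the choice of $\hat z$, also $\hat y_{\hat z,z^*}\le\epsilon+x$.

Since $\epsilon+2x<A/2$, the lower end of (3) gives $\mathbb Ey_{\hat z,z^*}\le\epsilon+2x$. With $v=(\hat z-z^*)/\|\hat z-z^*\|$,
$$\mu\|\hat z-z^*\|\le\langle v,\Gamma(\hat z-z^\circ)\rangle-\langle v,\Gamma(z^*-z^\circ)\rangle\le2\epsilon+2x .$$
The triangle inequality finishes the proof. □

## Appendix E: Proof of Theorem 1

For large $C_*$, the condition $\rho_t\le1/4$ implies $\alpha_t+\eta_t+\nu_t\le c_0$.

The iterates depend on the data through the adversary, and the rounding step controls this dependence. If $\|\theta_{t-1}-\theta^*\|\le r=r_{t-1}$, then either no iteration has yet been executed and $\theta_{t-1}=\theta_0$, or $\theta_{t-1}$ is a point of $(r/\sqrt d)\mathbb Z^d$ within $r$ of $\theta^*$. Which case occurs is deterministic. The lattice cells of these points lie in a ball of radius $3r/2$, so there are at most $(1.5\sqrt{2\pi e})^d\le e^{2d}$ of them. Lemma 1 thus holds at all possible values of $\theta_{t-1}$, except with probability $e^{-\ell_t}$.

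We now argue by induction on $t$. Skipped iterations need no proof, so assume $r_t<r$.

**The gradient.** By Lemmas 1(a) and 2, at least $g/2$ outputs of Filter lie within $C\sigma\alpha$ of $\nabla F(\theta)$. The list misses all of them with probability at most $(1-\beta/2)^K\le e^{-\ell}$. Apply Proposition 1, and then Lemma 3 with $\Gamma=I$. The condition $\epsilon+2x<A/2$ holds because $A/2\ge s$ and $c_0$ is small. We obtain
$$\|\hat\gamma-\nabla F(\theta)\|\le C\sigma(\alpha+\eta). \tag{8}$$
For large $C_*$, the right side is at most $hr_t\le hr$.

**The Newton direction.** Assumption 1 gives
$$\|\theta-H^{-1}\nabla F(\theta)-\theta^*\|\le\frac{Lr^2}{2h}. \tag{9}$$
Together with (8), this yields $\|H^{-1}\hat\gamma\|\le3r$. By Lemma 1(b) and $\rho_t\le1/4$, we have $\|H_j-H\|\le h/2$. Every honest direction $z_j=H_j^{-1}\hat\gamma$ therefore satisfies
$$\|z_j\|\le6r,\qquad\|Hz_j-\hat\gamma\|=\|(H-H_j)z_j\|\le C\sigma_3r\nu .$$
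The list contains an honest direction, except with probability $e^{-\ell}$. Proposition 1 and Lemma 3, now with $\Gamma=H$, give
$$\|\hat z-H^{-1}\hat\gamma\|\le C\frac{\sigma_3r}h(\alpha+\eta+\nu). \tag{10}$$

**The recursion.** For large $C_*$, inequalities (8)–(10) give $\|\theta-\hat z-\theta^*\|\le r_t/2$. Rounding adds at most $r_t/2$, which completes the induction. Iteration $t$ fails with probability at most $7e^{-\ell_t}\le a_t\delta$, and these probabilities sum to less than $\delta$.

Finally, $Lr_{t-1}/h+\rho_t\le1/2$, so
$$r_T\le2^{-T}r_0+C_*\frac{\sigma_1}h\sum_{t\le T}2^{-(T-t)}(\alpha_t+\eta_t).$$
Since $\ell_t\le\ell_*/a_t$, the quantity $\alpha_t+\eta_t$ is at most $a_t^{-3}\le27(T-t+1)^6$ times the bracket in (4). The series $\sum_{i\ge0}2^{-i}(i+1)^6$ converges, which proves (4). □

## Appendix F: Proof of Theorem 2

Translate and rescale so that $\theta_0=0$ and $\sigma_1=h=1$. Then $\theta^*=\mathbb EX$. It suffices to show that each term of (5) is unavoidable.

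In every attack below, an attacker either stays silent or follows the protocol on substitute data. We may give the server all the data presented by the non-silent workers. Its *view* consists of these data, the set of silent workers, and the clean set.

For the first two terms we compare two instances, with data along the first coordinate. We make their views differ by at most $0.3$ in total variation, using attacks that exceed the budget $q$ with probability at most $0.05$. Cancel the attack when it would exceed the budget. The distance is then at most $0.4$. On one of the instances, the error is therefore at least half the distance between the means with probability at least $0.3$.

We use the facts that squared Hellinger distance is subadditive over independent components and is at most the $\chi^2$ divergence in either direction.

**The distributions for the first term.** Put
$$p=\frac1{4G},\qquad\xi=\frac c{\sqrt{Gn_0}},\qquad D=\frac14\log\frac1p .$$
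For small $c$, we have $\xi\le p/4$. Let $P_\pm$ assign masses $p\pm\xi$, $p\mp\xi$ and $1-2p$ to $D$, $-D$ and $0$. The means $\pm2\xi D$ lie in the unit ball and have the required separation. Assumption 2 holds because
$$\mathbb Ee^{|X-\mathbb EX|}\le\big(\mathbb Ee^{|X|}\big)^2=\big(1+2(p^{3/4}-p)\big)^2<2 .$$
Moreover, $\chi^2(P_-\|P_+)\le C\xi^2/p\le Cc^2/n_0$.

**The first term in case (a).** Take the $2g$ workers with the smallest expected numbers of clean points. Together they own at most $2\beta n_0$ clean points in expectation. Split them into two groups of size $g$, labeled $+$ and $-$, and silence all other workers.

At every position in these groups, couple $X^+\sim P_+$ and $X^-\sim P_-$ so that they differ with probability $2\xi$. Under $P_\pm$ the true value is $X^\pm$, and the adversary generates the other value from it. Each group presents the values that carry its own label, so one group is honest.

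The presented data are the same under both instances. The clean values inside the groups also agree, except with probability $4\xi\beta n_0\le4c$. Given the clean positions, the clean values outside the groups are independent of the rest and contribute at most $Cc^2$ to the squared Hellinger distance. A small $c$ gives the required bound.

**The first term in case (b).** Let $k=n_0/m$. Strengthen the server by revealing each position independently with probability $\pi=\min\{1,100n_0/N\}$. By Chebyshev's inequality, at least $n_0$ positions are revealed with probability at least $0.98$, and the server can then simulate uniform selection. This reduction lowers the error probability by at most $0.02$.

Form two groups of $\lfloor3g/2\rfloor$ workers, labeled $+$ and $-$, and silence the others. Each group member independently becomes a *decoy* with probability $0.01$. Set $\varphi=\varphi_0=10^{-4}/(1+k)$ for decoys, and $\varphi=0$ otherwise. Since $Gn_0=n_0+gk^2\ge(1+k)^2/2$ and $G\le1+k$, we have $\xi\le\varphi_0\le p/4$ for small $c$.

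A worker labeled $+$ leaves its zeros unchanged. It generates its other values independently, so that the pairs (true, presented) have the following probabilities.

| True law | $(D,D)$ | $(-D,D)$ | $(D,-D)$ | $(-D,-D)$ |
|---|---|---|---|---|
| $P_+$ | $p+\xi-\varphi$ | $\varphi$ | $\varphi$ | $p-\xi-\varphi$ |
| $P_-$ | $p-\xi-\varphi$ | $\varphi+2\xi$ | $\varphi$ | $p-\xi-\varphi$ |

In every case its presented values have law $P_+$. Workers labeled $-$ act symmetrically. The non-decoys with the correct label are honest. By Markov's inequality, there are at least $g$ of them with probability at least $0.97$.

Consider one worker labeled $+$. Let $R_{\varphi,\pm}$ be the law of what the server sees at one position, and put $R=R_{\varphi_0,+}$. Write $dR_{\varphi,\pm}/dR=1+u_{\varphi,\pm}$. These laws differ only on the four revealed outcomes in the table, each of which has $R$-mass at least $\pi\varphi_0$. In $L^2(R)$, it follows that
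$$\|u_{\varphi,\pm}\|^2\le36\pi\varphi_0\le\frac1n,\qquad\|u_{\varphi,+}-u_{\varphi,-}\|^2\le\frac{8\pi\xi^2}{\varphi_0}.$$
Move $u$ along the segment between $u_{\varphi,+}$ and $u_{\varphi,-}$, with velocity $\dot u$ equal to their difference. Both $u$ and $\dot u$ have mean zero, so the derivative of $(1+u)^{\otimes n}$ has squared norm
$$n\|\dot u\|^2(1+\|u\|^2)^{n-1}+n(n-1)\langle\dot u,u\rangle^2(1+\|u\|^2)^{n-2}\le2en\|\dot u\|^2 .$$

The view of this worker has law $M_\pm=0.99\,R_{0,\pm}^{\otimes n}+0.01\,R_{\varphi_0,\pm}^{\otimes n}$, and $M_+\ge0.01\,R^{\otimes n}$. Integrating along the two segments gives
$$\chi^2(M_-\|M_+)\le Cn\pi\xi^2/\varphi_0\le Ck(1+k)\xi^2 .$$
The two groups thus contribute at most $Cgk(1+k)\xi^2\le CGn_0\xi^2=Cc^2$ to the squared Hellinger distance. The silent workers contribute at most $CN\pi\xi^2/p\le Cc^2$. Again a small $c$ suffices.

**The second term.** Here the attackers only withhold data. Take Gaussian data with standard deviation $1/2$ and mean $\pm\Delta/(2\sqrt n)$, where $\Delta$ is a small constant. Such data satisfy Assumption 2. Relative to the centered law, with expectation $\mathbb E_0$, one worker's data have densities $p_\pm=e^{\pm\Delta U-\Delta^2/2}$, where $U$ is their standardized sum.

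Under the sign $\pm$, silence each worker independently with probability $1-\min\{p_+,p_-\}/p_\pm$. The expected silent fraction is at most $\Delta$, so the budget is exceeded with probability at most $2\Delta$. The non-silent part of each worker's law is identical under both signs.

Condition on the clean positions. Suppose that a worker has $\kappa n$ distinct clean points, with standardized sum $V$. On the event of silence, these points have densities $f_\pm=\mathbb E_0[(p_\pm-p_\mp)_+\mid V]$. Direct calculation gives
$$f_+-f_-=2e^{-\kappa\Delta^2/2}\sinh(\sqrt\kappa\,\Delta V),\qquad\mathbb E_0(f_+-f_-)^2=4\sinh(\kappa\Delta^2).$$
If $\kappa\le1/2$, then $f_++f_-\ge2e^{-\Delta^2/2}\Delta\,\mathbb E_0[\,|U|\mid V]\ge c\Delta$. The squared Hellinger distance for this worker is then at most
$$\mathbb E_0\frac{(f_+-f_-)^2}{f_++f_-}\le C\kappa\Delta .$$
If $\kappa>1/2$, it is at most $\mathbb E_0(f_++f_-)\le2\Delta\le4\kappa\Delta$. The values of $\kappa$ sum to at most $n_0/n\le1$. The total is therefore at most $C\Delta$, which suffices for small $\Delta$.

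**The third term.** Silence a fixed set of $q$ workers. The server sees at most $gn+n_0\le2gn$ points. Take $X\sim N(\theta^*,I/4)$ and the prior $\theta^*\sim N(0,vI)$ with $v=c/(gn)$.

The posterior is Gaussian with covariance at least $vI/2$. Every estimator thus has error at least $c'\sqrt{vd}$ with probability at least $0.9$. Since $d\le n$, the prior mass outside the unit ball is at most $c$. Some $\theta^*$ in that ball therefore gives the claimed bound, as $gn=\beta N$. □

## Appendix G: Proof of Proposition 2

Use the normalization of Appendix F and the data $N(\theta^*,I/4)$. Form two groups of $g$ workers, and silence the others.

For the first claim, take $\theta^*=\pm c\,e_1/\sqrt{n_0}$. One group presents data with the positive mean and the other presents data with the negative mean. Under either sign, one group is honest and the presented data have the same law. Only the independent clean points depend on the sign, and their Kullback–Leibler divergence is $O(c^2)$. The two-point argument of Appendix F applies.

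For the second claim, draw $\theta^*\sim N(0,vI)$ with $v=c/\max\{n_0,d\}$. The adversary draws $\theta'$ from the posterior given the clean set. It corrupts one of the two groups at random, keeps the clean points of that group, and replaces its other points by independent draws from $N(\theta',I/4)$.

The pair $(\theta^*,\theta')$ is exchangeable given the server's view. Its difference is a centered Gaussian with covariance at least $vI$, given the clean set. Hence every estimator has error at least $c'\sqrt{vd}$ with probability at least $0.45$. Discarding the prior mass outside the unit ball, which is at most $c$, proves the claim. □
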